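\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\bF}{\bar F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Recurrence of infinite server queues]{Recurrence of infinite server queues\\ in a stationary ergodic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

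\begin{document}

\begin{abstract}
We study the lower limit of the number of customers in an infinite server queue. The service times are i.i.d.\ with tail $\bF$ and possibly infinite mean, and the arrivals are only assumed to be stationary and ergodic, with rate $\la$. We prove that the queue tends to infinity for every such input if and only if $\liminf_{r\to\infty}\la\int_r^{ar}\bF>\log a$ for some $a>1$. If instead $\la r\bF(r)\le 1+O(1/\log r)$ and $\log(1-\bF)$ is integrable at the origin, then the lower limit never exceeds that of the $M/G/\infty$ queue with the same rate. The two are then equal as soon as the ergodic averages of the input converge at a suitable logarithmic rate. A moment criterion for renewal input shows that the inequality can be strict. For Cox arrivals in a fast oscillatory environment, this yields conditions under which homogenization predicts the recurrent levels of the queue, and examples where it fails at every speed of the environment.
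\end{abstract}

\maketitle

\section{Introduction}

A standard way to analyze a queue in a fluctuating environment is to replace the random arrival intensity by its mean. Liu, Honnappa, Tindel and Yip \cite{LHTY} justified this for infinite server queues. When the intensity is modulated by $\psi(Z_{s/\ep})$, with $Z$ a polynomially ergodic process, they proved that the queue converges on bounded time intervals to a queue with Poisson input as $\ep\to0$. Their theorem allows Pareto service times with infinite mean. They left open the large time behavior for fixed $\ep$, and they suggested that the separation of time scales should break down in some regimes.

If the mean service time is finite, a stationary input produces a stationary queue. If it is infinite there is no steady state, and the first question about large times is one of recurrence. Does the queue keep emptying? If not, what is the lowest level to which it keeps returning? Writing $N(t)$ for the number of customers, we are asking for the value of
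\[
K=\liminf_{t\to\infty}N(t).
\]
For Poisson input with rate $\la$ and service tail $\bF$, Popov \cite{Po} proved that $K$ is almost surely equal to
\begin{equation}\label{eq:Kstar}
K_*=\inf\Big\{k\in\mathbb Z_+:\ \int_0^\infty(1+m(t))^k e^{-m(t)}\,\dd t=\infty\Big\},
\qquad m(t)=\la\int_0^t\bF(r)\,\dd r ,
\end{equation}
with $\inf\emptyset=\infty$. The case $k=0$ is the large scale form of the Mandelbrot--Shepp criterion for covering a line by random intervals \cite{Ma,Sh,FFS}. The transition takes place at $\bF(r)\approx1/(\la r)$. For instance, if $\ga>0$ and
\begin{equation}\label{eq:bertrand}
\la r\bF(r)=1+\frac{\ga}{\log r}\qquad\text{for large } r,
\end{equation}
then $K_*=\lceil\ga\rceil-1$.

In this paper we study $K$ for an arbitrary stationary ergodic arrival process. Formula \eqref{eq:Kstar} is sensitive to relative errors of order $1/\log t$ in the arrival rate, whereas the ergodic theorem can be arbitrarily slow. Nevertheless, one half of the formula holds for all inputs. Assume that $\la r\bF(r)\le1+O(1/\log r)$ and that $\log(1-\bF)$ is integrable at $0$. Our main result, Theorem~\ref{thm:main}, states that
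\begin{equation}\label{eq:main-intro}
K\le K_*\qquad\text{for every stationary ergodic input with rate }\la .
\end{equation}
No mixing is required, and no moment beyond the first. In particular, for these service laws the queue empties infinitely often whenever the $M/G/\infty$ queue does. The same theorem gives $K=K_*$ when the arrival counts average out like a sufficiently high power of $1/\log t$.

Two further results show how far the reverse inequality can fail. For renewal input with interarrival time $\xi$, and the tails \eqref{eq:bertrand} with the same condition at $0$, Theorem~\ref{thm:renewal} states that
\[
K>k\quad\Longleftrightarrow\quad \ga>k+1\ \text{ and }\ \E\big[\xi(\log^+\xi)^{k+1}\big]<\infty .
\]
Theorem~\ref{thm:divergence} is a dichotomy valid for every service law. If $\liminf_{r\to\infty}\la\int_r^{ar}\bF>\log a$ for some $a>1$, then $N(t)\to\infty$ for every stationary ergodic input with rate $\la$. Otherwise there is an on-off environment with mean rate $\la$ in which the Cox queue empties infinitely often, for every $\ep>0$. Thus a queue can be recurrent at all speeds of its environment while its homogenized limit tends to infinity.

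The proof of \eqref{eq:main-intro} cannot use regeneration at empty times, on which the classical criterion rests. We assume that $K>k$ and study the last time at which the queue is at or below level $k$. Jensen's inequality bounds the density of this time from below by its Poisson counterpart, up to a covariance between the last exit time and the arrivals. The key observation is that this covariance can be bounded without any mixing. A rate conservation argument shows that, because $\la r\bF(r)$ exceeds $1$ only slightly, arrivals cannot be much rarer than average in the regions from which the last exit is remote.

Several earlier works go beyond Poisson input under an independence or Markov assumption. Coverage of the integers has been studied with Markov dependent positions \cite{ARS}, in an i.i.d.\ environment \cite{BZ}, and on a renewal process \cite{GG}. A duality with renewal processes, related to our last exit times at level $0$, is used in \cite{GGJR}. Contractive random difference equations with i.i.d.\ coefficients behave on a logarithmic scale like infinite server queues with renewal input. For these equations the first order threshold was found by Alsmeyer, Buraczewski and Iksanov \cite{ABI}, and an exact test was obtained by Zerner \cite{Ze} under additional assumptions on the coefficients. We know of no earlier result of this kind for general stationary input. Much of the literature on infinite server queues in random environments deals with scaling limits or limiting distributions; see for example \cite{HvLM,LHTY2,PM}. The use of Jensen's inequality to compare Cox and Poisson input is classical \cite{Ro}. Applied directly, it only bounds the expected idle time, which does not decide recurrence.

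Section~\ref{sec:model} sets up the model and the hypotheses. Section~\ref{sec:exit} analyzes the last exit times. The three theorems above are proved in Section~\ref{sec:level}. Section~\ref{sec:conclusion} applies them to fast oscillatory environments with time-of-day effects and lists what remains open.

\section{Basic Notation and Queueing Model}\label{sec:model}

The letters $c$ and $C$ denote positive finite constants which may change from line to line. They may depend on the laws of the arrivals and services and on the level $k$.

\subsection{Model for the input}

The following assumption is in force until the end of Section~\ref{sec:level}.

\begin{hypothesis}\label{hyp:input}
The arrival times $\{\Gamma_j\}$ form a simple, stationary and ergodic point process $A$ on $\R$, with rate $\la\in(0,\infty)$. The service times $\{L_j\}$ are i.i.d., take values in $[0,\infty)$, and are independent of $A$. We set $\bF(r)=\PP(L_j\ge r)$.
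\end{hypothesis}

We write $A(s,t]$ for the number of arrivals in $(s,t]$, and $\theta_t$ for the time shift. The marked process $\omega=\{(\Gamma_j,L_j)\}$ is stationary and ergodic. Its Palm probability $\PP^0$ is characterized by Campbell's formula
\begin{equation}\label{eq:campbell}
\E\sum_j f(\theta_{\Gamma_j}\omega,\Gamma_j)=\la\int_\R\E^0[f(\omega,t)]\,\dd t,\qquad f\ge0 .
\end{equation}
Under $\PP^0$ there is an arrival at $0$, and the service times are still i.i.d.\ and independent of $A$. A shift invariant event of full $\PP$-probability has full $\PP^0$-probability. We refer to \cite{BB,DVJ} for these facts.

\begin{remark}\label{rem:cox}
Let $Z$ be a measurable stationary ergodic process, and let $\psi\ge0$ satisfy $\E\psi(Z_0)=\la$. For every $\ep>0$, the Cox process with intensity $\psi(Z_{s/\ep})$ is an admissible input. An event of probability one also has conditional probability one given $Z$, for almost every $Z$. Our almost sure statements are therefore quenched statements as well.
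\end{remark}

\subsection{Model for the system state}

The queue started empty at time $s$ is
\[
N_s(t)=\#\{j:\ s<\Gamma_j\le t<\Gamma_j+L_j\},\qquad t\ge s,
\]
and we set $N=N_0$. Changing $s$ adds or removes finitely many customers, each of whom eventually leaves. Hence $K=\liminf_{t\to\infty}N_s(t)$ does not depend on $s$. By ergodicity it is almost surely a constant in $\{0,1,\dots,\infty\}$.

The comparison of $K$ with the number $K_*$ in \eqref{eq:Kstar} uses two conditions on the service law.

\begin{hypothesis}\label{hyp:tail}
There is $\ga\ge0$ such that $\la r\bF(r)\le1+\ga/\log r$ for all large $r$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:short}
The function $h(r)=-\log(1-\bF(r))$ is integrable on $(0,1)$.
\end{hypothesis}

\begin{remark}
Hypothesis~\ref{hyp:short} holds if $\PP(L_j<r)$ is bounded below by a power of $r$ near $0$. Some such condition is needed for general input, since a queue with unit interarrival times and $L_j\ge1$ never empties. It is removed in Section~\ref{sec:ext} for Cox input with bounded intensity. Remark~\ref{rem:lacunary} shows that Hypothesis~\ref{hyp:tail} cannot simply be dropped.
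\end{remark}

We shall use two elementary bounds for a finite sum $B$ of independent Bernoulli variables with parameters $p_j$. With $\mu=\sum_jp_j$, Markov's inequality gives
\begin{equation}\label{eq:ber-up}
\PP(B\le k)\le z^{-k}e^{-(1-z)\mu},\qquad 0<z\le1 .
\end{equation}
With $\mu'=-\sum_j\log(1-p_j)<\infty$, the variable $B$ is stochastically smaller than a Poisson variable with mean $\mu'$. Therefore
\begin{equation}\label{eq:ber-low}
\PP(B\le k)\ge\frac{(1+\mu')^k}{k!}\,e^{-\mu'} .
\end{equation}

\section{Analysis of the Last Exit Times}\label{sec:exit}

Throughout this section we assume Hypotheses~\ref{hyp:input}, \ref{hyp:tail} and \ref{hyp:short}, and we fix an integer $k\ge0$ such that $K>k$. Our goal is to show that $K_*>k$.

Set $M(t)=\int_0^th(r)\,\dd r$. The function $h$ is finite and nonincreasing on $(0,\infty)$, it is integrable at $0$, and $h-\bF=O(r^{-2})$ at infinity. Hence for all $r>0$,
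\begin{equation}\label{eq:h}
rh(r)\le C,\qquad M(r)\le C\log(2+r),\qquad |\la M(r)-m(r)|\le C .
\end{equation}

\subsection{Densities of the last exit times}

For $0\le i\le k$ and $s\in\R$, define
\[
\tau_i(s)=\sup\{t\ge s:\ N_s(t)\le i\},\qquad D_i=\tau_i(0).
\]
These times are finite, both under $\PP$ and under $\PP^0$. The time $\tau_i(s)$ is an arrival time larger than $s$. We have $N_s=i$ just before it, and $N_s>i$ from it onwards. Moreover, $\tau_i(s)$ is nondecreasing in $i$ and in $s$, and it is constant in $s$ between consecutive arrivals. It does not change if one adds an earlier customer who leaves strictly before $\tau_i(s)$.

Applying \eqref{eq:campbell} to the arrival at time $D_i$, we obtain
\begin{equation}\label{eq:density}
\E\big[f(\theta_{D_i}\omega,D_i)\big]=\la\int_0^\infty\E^0\big[f(\omega,t);\ \tau_i(-t)=0\big]\,\dd t .
\end{equation}
Thus $D_i$ has density $d_i(t)=\la\,\PP^0(\tau_i(-t)=0)$. The function $d=d_0+\dots+d_k$ has integral $k+1$. The events $\{\tau_0(-t)=0\}$ decrease in $t>0$, so $d_0$ is nonincreasing.

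For $T>0$ we introduce the random variables
\[
X=\sum_{D_0-T<\Gamma_j\le0}h(D_0-\Gamma_j),\qquad
Y=\sum_{D_0-T<\Gamma_j\le0}h(D_k-\Gamma_j),\qquad
W=\Big(1-\frac{D_k}{T}\Big)^+ .
\]
In the rest of this section, constants do not depend on $T$.

\begin{lemma}\label{lem:density}
For every $T>0$ we have $d_0(T)>0$ and
\begin{equation}\label{eq:d-lower}
k!\,d(T)\ge\E\big[d_0(D_0)\,e^{-X}(1+Y)^k;\ D_0<T\big].
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<t<T$ and work under $\PP^0$. Condition on $A$ and on the service times of the customers who arrive after $-t$. Suppose that $\tau_0(-t)=0$, and put $v=\tau_k(-t)\ge0$.

Let $\mathcal E_i$ be the event that exactly $i$ of the customers arriving in $(-T,-t]$ leave at time $v$ or later, while all the others leave strictly before $0$. On $\mathcal E_i$ we have $N_{-T}(0-)=i$. We also have $N_{-T}\ge i+1$ on $[0,v)$ and $N_{-T}\ge k+1$ on $[v,\infty)$. For $i\le k$, the event $\mathcal E_i$ therefore implies $\tau_i(-T)=0$.

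For the customers in $(-T,-t]$, set $p_j=\bF(-\Gamma_j)$ and $p_j'=\bF(v-\Gamma_j)\le p_j<1$. Define $X_t$ and $Y_t$ by $e^{-X_t}=\prod_j(1-p_j)$ and $e^{-Y_t}=\prod_j(1-p_j')$. The conditional probabilities of $\mathcal E_0,\dots,\mathcal E_k$ add up to
\[
e^{-X_t}\sum_{|I|\le k}\prod_{j\in I}\frac{p_j'}{1-p_j}
\ \ge\ e^{-X_t}\sum_{|I|\le k}\prod_{j\in I}\frac{p_j'}{1-p_j'}
\ \ge\ e^{-X_t}\,\frac{(1+Y_t)^k}{k!},
\]
where the last step is \eqref{eq:ber-low} for the parameters $p'_j$. Consequently
\[
k!\,d(T)\ge\la\,\E^0\big[e^{-X_t}(1+Y_t)^k;\ \tau_0(-t)=0\big].
\]
We multiply by $d_0(t)$, integrate over $(0,T)$ and use \eqref{eq:density}. This gives \eqref{eq:d-lower}.

Since $d_0$ is a nonincreasing density, $\PP(D_0<T)>0$. As $X<\infty$, inequality \eqref{eq:d-lower} with $k=0$ shows that $d_0(T)>0$.
\end{proof}

\subsection{Comparison of arrival averages and time averages}

For Poisson input, the conditional mean of $X$ given the customers after time $0$ is $\la(M(T)-M(D_0))^+$. We now show that for any input, after weighting by $W$, this is an upper bound up to an additive constant. The first step is an instance of the rate conservation principle (see \cite{BB}).

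\begin{lemma}\label{lem:rate}
For all $s,t>0$,
\begin{equation}\label{eq:rate}
\PP^0(D_0\le t,\,D_k\le s)\le\PP(D_0\le t,\,D_k\le s)+\frac{C}{\log(2+s)}
+C\,\E^0\Big[\frac{\one_{\{D_0>t\}}}{\log(2+D_0)}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Consider the stationary, right-continuous process
\[
\chi(u)=\begin{cases}
\tau_k(u)-u,&\text{if }\tau_k(u)-u>s,\\
\tau_0(u)-u,&\text{if }\tau_k(u)-u\le s\text{ and }\tau_0(u)-u>t,\\
0,&\text{otherwise.}
\end{cases}
\]
It has slope $-1$ wherever it is positive, and between arrivals it can only jump downwards.

Consider an arrival with $L_j<\chi(\Gamma_j)$. In the first case of the definition, adding customer $j$ does not change $\tau_k(\Gamma_j)$. In the second case it changes neither $\tau_0(\Gamma_j)$ nor $\tau_k(\Gamma_j)$. In both cases $\chi(\Gamma_j-)\ge\chi(\Gamma_j)$. Upward jumps thus occur only when $L_j\ge\chi(\Gamma_j)$, and their size is at most $\chi(\Gamma_j)$. Since $\chi\ge0$, we deduce that
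\begin{equation}\label{eq:balance}
\int_0^v\one_{\{\chi(u)>0\}}\,\dd u\le\chi(0)+\sum_{0<\Gamma_j\le v}\chi(\Gamma_j)\one_{\{L_j\ge\chi(\Gamma_j)\}} .
\end{equation}

Divide by $v$ and let $v\to\infty$. Under $\PP^0$, the variable $\chi=\chi(0)$ is independent of the service time of the customer at $0$. The ergodic theorem and Hypothesis~\ref{hyp:tail} therefore give
\[
\PP(\chi>0)\le\la\,\E^0\big[\chi\bF(\chi)\big]
\le\PP^0(\chi>0)+C\,\E^0\Big[\frac{\one_{\{\chi>0\}}}{\log(2+\chi)}\Big].
\]
Finally, $\{\chi=0\}=\{D_0\le t,\,D_k\le s\}$, and when $\chi>0$ we have either $\chi>s$ or $\chi=D_0>t$. This proves \eqref{eq:rate}.
\end{proof}

\begin{lemma}\label{lem:cov}
For every $T\ge2$,
\[
\E[WX]\le\la\,\E\big[W\,(M(T)-M(D_0))\big]+C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:campbell},
\[
\E[WX]=\la\,\E^0\int_0^\infty\Big(1-\frac{\tau_k(u)-u}{T}\Big)^+h(\tau_0(u))\,\one_{\{\tau_0(u)<T\}}\,\dd u .
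\]
For $u\ge0$ we have $\tau_0(u)\ge u\vee D_0$ and $\tau_k(u)\ge D_k$. The first factor in the integrand is thus at most $1\wedge(W+u/T)$. The integral vanishes unless $D_0<T$, and in that case \eqref{eq:h} bounds it by
\[
D_0h(D_0)+\int_{D_0}^T\Big(W+\frac uT\Big)h(u)\,\dd u\le W\,(M(T)-M(D_0))+C .
\]
It remains to replace $\E^0$ by $\E$. Observe that
\[
W\,(M(T)-M(D_0))=\frac1T\int_0^T\!\!\int_0^T\one_{\{D_0\le t,\,D_k\le s\}}\,h(t)\,\dd t\,\dd s .
\]
By Lemma~\ref{lem:rate}, the cost of the replacement is at most
\[
\frac{CM(T)}{T}\int_0^T\frac{\dd s}{\log(2+s)}+C\,\E^0\Big[\frac{M(D_0)}{\log(2+D_0)}\Big].
\]
Both terms are bounded, by \eqref{eq:h}.
\end{proof}

\subsection{Convergence of the integral}

We can now compare the density $d$ with the integrand in \eqref{eq:Kstar}.

\begin{proposition}\label{prop:upper}
Assume Hypotheses~\ref{hyp:input}, \ref{hyp:tail} and \ref{hyp:short}. If $K>k$, then
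\[
\int_0^\infty(1+m(t))^ke^{-m(t)}\,\dd t<\infty .
\]
\end{proposition}

\begin{proof}
Set $y(t)=\log d_0(t)+\la M(t)$ and $\Xi=d_0(D_0)e^{-X}(1+Y)^k/(k!\,d(T))$. We have $W\log\Xi\le\Xi\,\one_{\{D_0<T\}}$, so Lemma~\ref{lem:density} gives $\E[W\log\Xi]\le1$. Together with Lemma~\ref{lem:cov}, this yields for $T\ge2$
\begin{equation}\label{eq:jensen}
\E[W]\,\big(\log d(T)+\la M(T)\big)\ge\E[W\,y(D_0)]+k\,\E[W\log(1+Y)]-C .
\end{equation}
Note that $\E[W]\to1$ as $T\to\infty$.

\smallskip
\noindent{\it Step 1: The function $y$ is bounded below.}
Let $y_*(T)=\sup_{0<t\le T}y^-(t)$. This is finite because $d_0$ is positive and nonincreasing. Since $K>0$, we may use \eqref{eq:jensen} with $k$ replaced by $0$. Choose $T_0\ge2$ such that $\PP(D_0>T_0)\le1/4$ and $\E(1-D_0/T_0)^+\ge1/2$. For $T\ge T_0$ we obtain
\[
y^-(T)\le2\,\E[y^-(D_0);\,D_0<T]+C\le2y_*(T_0)+\tfrac12y_*(T)+C .
\]
Taking the supremum gives $y_*(T)\le4y_*(T_0)+2C$. Returning to the given $k$, we conclude from \eqref{eq:jensen} that for large $T$,
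\begin{equation}\label{eq:step1}
\log d(T)+m(T)\ge k\,\frac{\E[W\log(1+Y)]}{\E[W]}-C .
\end{equation}

\smallskip
\noindent{\it Step 2: A lower bound on $Y$.}
Fix $t>0$, and say that a time $u$ is exposed if $\tau_k(u-T/2)=\tau_k(u)\le u+t$. If $u<u'\le u+T/2$ are both exposed, then
\[
u'<\tau_k(u')=\tau_k(u'-T/2)\le\tau_k(u)\le u+t .
\]
The exposed times in $[0,T/2]$ thus form a set of diameter at most $t$. By stationarity, $0$ is exposed with probability at most $2t/T$.

Let $Y'=\sum_{-T/2<\Gamma_j\le0}h(D_k-\Gamma_j)$. Given $A$ and the service times of the customers arriving after $0$, the probability that all the customers arriving in $(-T/2,0]$ leave strictly before $D_k$ is $e^{-Y'}$. In that event $\tau_k(-T/2)=D_k$. Hence
\[
\E[e^{-Y'};\,D_k\le t]\le 2t/T .
\]
Put $\ell=\log(T/D_k)$. If $\ell\ge1$ then $D_0\le T/2$, so that $Y\ge Y'$. For integers $n\ge1$ it follows that
\[
\PP\big(Y\le\ell/2,\ n\le\ell<n+1\big)\le e^{(n+1)/2}\,\E\big[e^{-Y'};\,D_k\le Te^{-n}\big]\le Ce^{-n/2}.
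\]
Outside these events we have $\log(1+\ell)\le\log(1+Y)+\log2$ whenever $W>0$. Summing over $n$, we get
\begin{equation}\label{eq:step2}
\E[W\log(1+Y)]\ge\E[W\log(1+\ell^+)]-C .
\end{equation}

\smallskip
\noindent{\it Step 3: Averaging over $T$.}
Write $T=e^J$ and set $b(J)=\E\log^+\big(J/|J-\log D_k|\big)$. Then
\[
\E[W\log(1+\ell^+)]\ge\E[W]\log J-b(J).
\]
For every real $x$ we have $\int_\R\log^+(2^{n+1}/|J-x|)\,\dd J=2^{n+2}$. The average of $b$ over $[2^n,2^{n+1}]$ is therefore at most $4$, and the set
\[
I_n=\{J\in[2^n,2^{n+1}):\ b(J)\le8\}
\]
has measure at least $2^{n-1}$. For large $n$ and $J\in I_n$, relations \eqref{eq:step1} and \eqref{eq:step2} give
\[
e^Jd(e^J)\ge c\,Q(J),\qquad\text{where}\quad Q(J)=J^ke^{J-m(e^J)} .
\]
By Hypothesis~\ref{hyp:tail}, we have $m(e^{J'})-m(e^J)\le J'-J+\ga\log(J'/J)$ for large $J\le J'$. Thus $Q(J')\ge c\,Q(J)$ if $J\le J'\le4J$, and
\[
\int_{2^{n-1}}^{2^n}Q(J)\,\dd J\le C\int_{I_n}Q(J)\,\dd J\le C\int_{I_n}e^Jd(e^J)\,\dd J .
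\]
We sum over $n$. Since $d$ is integrable, $\int_2^\infty(\log t)^ke^{-m(t)}\,\dd t<\infty$. The bound $m(t)\le C\log(2+t)$ finishes the proof.
\end{proof}

\section{The Lowest Recurrent Level}\label{sec:level}

\subsection{Comparison with Poisson input}

For the converse of Proposition~\ref{prop:upper}, we measure the speed of the ergodic theorem by
\[
\delta(t)=\frac1t\,\E\sup_{0\le r\le t}\big|A(0,r]-\la r\big| .
\]

\begin{proposition}\label{prop:lower}
Assume Hypotheses~\ref{hyp:input} and \ref{hyp:tail}, and suppose that $\delta(t)=O((\log t)^{-q})$ for some $q>\ga+2$. Then $K\ge K_*$.
\end{proposition}

\begin{proof}
Let $k<K_*$ and $\varphi(x)=(1+x)^ke^{-x}$, so that $\varphi\circ m$ is integrable. Note that $\varphi(x')\le C\varphi(x)$ for $x'\ge x\ge0$. Set
\[
\Delta_j(t)=2^{-j}\sup_{0\le r\le2^j}\big|A(t-r,t]-\la r\big| .
\]
By stationarity, $\E\Delta_j(t)\le2\delta(2^j)$.

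A block of order $n\ge0$ is an interval $[t,t+2^n)$ with $t\in2^n\mathbb Z_+$. We call it good if $\sum_{j\ge n}\Delta_j(t)\le1$, and bad otherwise. By Markov's inequality it is bad with probability at most $C(1+n)^{1-q}$. We select the good blocks which either have order $0$ or have a bad half. Almost surely $[0,2^n)$ is good for all large $n$. Every $s\ge0$ then lies in a selected block, namely the smallest good block containing it.

Let $I=[t,t+2^n)$ be good. Given $A$, the number of customers who arrive in $(0,t]$ and stay throughout $I$ is a sum of independent Bernoulli variables, with mean
\[
\mu=\sum_{0<\Gamma_i\le t}\bF(2^n+t-\Gamma_i).
\]
Split the range of the age $r=t-\Gamma_i$ into $[0,2^n)$ and the intervals $[2^{j-1},2^j)$, $j>n$. On the piece ending at $2^j$, the function $r\mapsto\bF(2^n+r)$ is nonincreasing and at most $C2^{-j}$. Integrating by parts on each piece, we find
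\[
\big|\mu-\big(m(t+2^n)-m(2^n)\big)\big|\le C\sum_{j\ge n}\Delta_j(t)\le C .
\]
Inequality \eqref{eq:ber-up} with $z=1/(1+\mu)$ now gives
\[
\PP\big(\min\nolimits_IN\le k\ \big|\ A\big)\le C\varphi(\mu)\le Ce^{m(2^n)}\varphi\big(m(t+2^n)\big).
\]
The sum of the right-hand side over $t\in2^n\mathbb Z_+$ is at most $Ce^{m(2^n)}2^{-n}\int_0^\infty\varphi\circ m$. By Hypothesis~\ref{hyp:tail}, this is at most $C(1+n)^\ga$. The expected number of selected blocks $I$ with $\min_IN\le k$ is therefore at most $C\sum_n(1+n)^{\ga+1-q}<\infty$. Hence $K>k$.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Let the input be any stationary ergodic process as in Hypothesis~\ref{hyp:input}, and let the service law satisfy Hypotheses~\ref{hyp:tail} and \ref{hyp:short}. Then, almost surely,
\[
\liminf_{t\to\infty}N(t)\le K_* ,
\]
where $K_*$ is given by \eqref{eq:Kstar}. In particular, the queue is empty at arbitrarily large times if $\int_0^\infty e^{-m(t)}\dd t=\infty$. If in addition $\delta(t)=O((\log t)^{-q})$ for some $q>\ga+2$, then $\liminf_{t\to\infty}N(t)=K_*$ almost surely.
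\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, $K>k$ implies $K_*>k$. The last assertion then follows from Proposition~\ref{prop:lower}.
\end{proof}

\subsection{Renewal input and on-off environments}

In this subsection $A$ is a stationary renewal process, with interarrival time $\xi>0$ of mean $1/\la$. Let $S_n=\xi_1+\dots+\xi_n$ be a sum of independent copies of $\xi$, independent of the service times. For a fixed $k$, let $\sigma$ be the $(k+1)$-th index $n\ge1$ such that $L_n\ge S_n$, with $\sigma=\infty$ if there is none. The function $\Psi(x)=\E[\sigma\mid\xi_1=x]$ is nondecreasing.

\begin{lemma}\label{lem:renewal}
For any service law, $K>k$ if and only if $\E\sigma<\infty$. Moreover, let $g(\mu)=(2k+\mu)^ke^{-\mu}$ and $\la_b=1/\E[\xi\wedge b]$. For all $b>0$ and all $x$ with $\bF(x)<1$,
\begin{equation}\label{eq:Psi}
\Psi(x)\ge c\int_x^\infty g\Big(\la_b\,b\,h(x)+\la_b\int_x^th(r)\,\dd r\Big)\,\dd t ,
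\end{equation}
where $c$ depends only on $k$ and $\la$.
\end{lemma}

\begin{proof}
Number the arrivals after time $0$ as $\Gamma_1<\Gamma_2<\cdots$, so that $K=\liminf_nN(\Gamma_n-)$. Reversing the order of the first $n$ customers gives $\PP(N(\Gamma_{n+1}-)\le k)=\PP(\sigma>n)$. If $\E\sigma<\infty$, then $K>k$ by the Borel--Cantelli lemma.

Conversely, suppose that $K>k$. Let $\mathcal E_n$ be the event that, for every $j\ge j_0$, more than $k$ customers with index at least $n$ are present just before $\Gamma_{n+j}$. For large $j_0$ we have $\PP(\mathcal E_n)\ge1/2$. The event $\mathcal E_n$ is independent of $N(\Gamma_n-)$, and at most $j_0$ of the events $\mathcal E_n\cap\{N(\Gamma_n-)\le k\}$ can occur. Hence $\E\sigma\le2j_0$.

To prove \eqref{eq:Psi}, condition on $\xi_1=x$. By \eqref{eq:ber-low}, and because $\xi_{n+1}$ is independent of $S_1,\dots,S_n$,
\[
\Psi(x)\ge c\sum_{n\ge1}\E\,g\Big(\sum_{i\le n}h(S_i)\Big)=c\,\la\int_x^\infty\E\,g\Big(\sum_{S_i\le t}h(S_i)\Big)\,\dd t .
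\]
Wald's identity for the variables $\xi_i\wedge b$ gives $\E\,\#\{i\ge1:S_i\le t\}\le\la_b(t-x+b)$ for $t\ge x$. Since $h$ is nonincreasing, the mean of $\sum_{S_i\le t}h(S_i)$ is at most $\la_b\,b\,h(x)+\la_b\int_x^th$. The function $g$ is convex and decreasing on $[0,\infty)$, so Jensen's inequality concludes the proof.
\end{proof}

\begin{theorem}\label{thm:renewal}
Let the input be a stationary renewal process with rate $\la$. Assume that the service law satisfies \eqref{eq:bertrand} with $\ga>0$, as well as Hypothesis~\ref{hyp:short}. Then $K>k$ if and only if
\[
\ga>k+1\qquad\text{and}\qquad\E\big[\xi(\log^+\xi)^{k+1}\big]<\infty .
\]
\end{theorem}

\begin{proof}
{\it Step 1: Necessity.}
Suppose that $K>k$. Theorem~\ref{thm:main} gives $\ga>k+1$. Put $G(x)=\E[\xi;\,\xi\ge x]$ and apply \eqref{eq:Psi} with $b=x$. For large $x$ we have $\la_x\le\la(1+CG(x))$. The argument of $g$ is then at most $C+(1+\eta(x))\log(t/x)$, where $\eta(x)=C(G(x)+1/\log x)$. Substituting $t=xe^v$, we get
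\[
\Psi(x)\ge c\,x\int_0^\infty v^ke^{-\eta(x)v}\,\dd v\ge c\,x\,\eta(x)^{-k-1}.
\]
Since $\E\Psi(\xi)=\E\sigma<\infty$, it follows that for some $x_0$,
\begin{equation}\label{eq:eta}
\E\big[\xi\,\big(G(\xi)+1/\log\xi\big)^{-k-1};\ \xi\ge x_0\big]<\infty .
\end{equation}

Let $G_n=G(\exp2^n)$. By \eqref{eq:eta}, the series $\sum_n(G_n-G_{n+1})/(G_n+2^{-n})$ converges, so its terms are at most $1/4$ from some index $n_0$ on. Suppose that $G_n\ge2^{-n}$ for some $n\ge n_0$. Then $G_{n+1}\ge G_n/2\ge2^{-n-1}$, and the same holds at all later indices. Hence $\sum_n(1-G_{n+1}/G_n)<\infty$, which contradicts $G_n\to0$. Therefore $G(x)=O(1/\log x)$, and \eqref{eq:eta} gives the moment condition.

\smallskip
\noindent{\it Step 2: Sufficiency.}
We use Foster's criterion. Consider the Markov chain $(S_n,i_n)$, where $i_n=k-\#\{j\le n:L_j\ge S_j\}$. Its second coordinate reaches $-1$ at time $\sigma$. Set $a_{-1}=0$, and define $a_0,\dots,a_k>0$ by $(\ga-i-1)a_i=a_{i-1}+2\la$. Let $V_i(x)=a_i\,x(\log x)^{i+1}$.

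For $0\le i\le k$ and large $x$, the drift of $V$ at the state $(x,i)$ is
\[
\E\big[V_i(x+\xi)-V_i(x)\big]-\E\big[\bF(x+\xi)\,(V_i-V_{i-1})(x+\xi)\big].
\]
By convexity the first expectation is at most $\E[\xi\,V_i'(x+\xi)]$. Dominated convergence gives $\E[\xi\log^j(1+\xi/x)]\to0$ for $1\le j\le k+1$. Hence
\[
\la\,\E[\xi\,V_i'(x+\xi)]=a_i(\log x)^{i+1}+\big((i+1)a_i+o(1)\big)(\log x)^i .
\]
By \eqref{eq:bertrand}, the function $\bF\,(V_i-V_{i-1})$ is eventually increasing. So $\la$ times the second expectation is at least
\[
a_i(\log x)^{i+1}+\big(\ga a_i-a_{i-1}+o(1)\big)(\log x)^i .
\]
The drift is thus at most $-1$ for all $x\ge x_0$, for some $x_0>1$. If $n_0$ is the first index with $S_{n_0}\ge x_0$, optional stopping yields
\[
\E\sigma\le\E n_0+\sum_{i=0}^k\E V_i(S_{n_0})\le\E n_0\,\Big(1+\sum_{i=0}^k\E V_i(x_0+\xi)\Big)<\infty .
\]
Lemma~\ref{lem:renewal} now gives $K>k$.
\end{proof}

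By an \emph{on-off environment} we mean a stationary alternating renewal process $Z$ with values in $\{0,1\}$. Its periods in state $1$ are exponential with mean $1$, and its periods in state $0$ are distributed as a variable $O\ge0$ with $\E O=1$. We take $\psi(z)=2\la z$, so the homogenized input is Poisson with rate $\la$. The Cox process with intensity $\psi(Z_{s/\ep})$ is a stationary renewal process, because the periods in state $1$ are memoryless; see \cite{Ki}. Its interarrival time is
\begin{equation}\label{eq:xi}
\xi=\zeta+\ep\,(O_1+\dots+O_\Pi).
\end{equation}
Here $\zeta$ is exponential with rate $2\la$, the variable $\Pi$ is conditionally Poisson with mean $\zeta/\ep$, and the $O_i$ are independent copies of $O$.

\begin{corollary}\label{cor:onoff}
Let the service law be as in Theorem~\ref{thm:renewal}. In an on-off environment we have, for every $\ep>0$,
\[
K=\big(\lceil\ga\rceil-1\big)\wedge\inf\big\{k\ge0:\ \E[O(\log^+O)^{k+1}]=\infty\big\}.
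\]
In particular, each of the values $0,1,\dots,K_*$ is attained in some on-off environment.
\end{corollary}

\begin{proof}
The variables $\zeta$ and $\Pi$ have all moments, and $\PP(\Pi\ge1)>0$. Thus $\xi$ and $O$ satisfy the moment condition of Theorem~\ref{thm:renewal} for the same values of $k$.
\end{proof}

\begin{remark}\label{rem:lacunary}
Without a condition on the tail, $K\le K_*$ can fail. Take $\xi=1$, and let $\bF=f_n$ on $(r_{n-1},r_n]$, where $r_0=0$, $f_1=1/2$ and $f_{n+1}=e^{-m(r_n)}$. Choose the integers $r_n$ so large that $f_{n+1}\le f_n/2$ and $f_n^2(r_n-r_{n-1})\ge2n$. For $n\ge1$, the interval $[r_n,r_{n+1})$ contributes at least $1-e^{-2}$ to $\int e^{-m}$. It contributes at most $e^{-n}$ to $\sum_j\prod_{i\le j}(1-\bF(i))$, because $1-f\le e^{-f-f^2/2}$. Hence $K_*=0$, while $K>0$ by Lemma~\ref{lem:renewal}.
\end{remark}

\subsection{Divergence for every input}

We now characterize the service laws for which the arrival rate alone forces the queue to diverge. Hypotheses~\ref{hyp:tail} and \ref{hyp:short} are not assumed.

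\begin{theorem}\label{thm:divergence}
Let $\bF$ be any service tail and let $\la>0$. Consider the condition
\begin{equation}\label{eq:T}
\liminf_{r\to\infty}\la\int_r^{ar}\bF(u)\,\dd u>\log a\qquad\text{for some }a>1 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:T} holds, then $N(t)\to\infty$ almost surely for every input with rate $\la$ satisfying Hypothesis~\ref{hyp:input}.
\item[(ii)] If \eqref{eq:T} fails, there is an on-off environment with mean rate $\la$ in which $K=0$ for every $\ep>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Step 1: Proof of (i).}
By \eqref{eq:T}, there are $\la'\in(0,\la)$ and $\alpha>1$ such that
\[
\la'\int_r^t\bF(u)\,\dd u\ge\alpha\log(t/r)-C,\qquad t\ge r\ge1 .
\]
We use a Lipschitz majorant of the supremum in Loynes' construction \cite{Lo}, namely
\[
R(t)=1+\sup_{u\le v}\Big\{v-u-\frac{A(u,v]}{\la'}-|v-t|\Big\}.
\]
It is finite, since $A(u,v]=\la(v-u)+o(|u|+|v|)$ by the ergodic theorem. The process $R$ is stationary, $1$-Lipschitz and at least $1$. Taking $v=t$ shows that $A(t-r,t]\ge\la'(r-R(t))$ for all $r\ge0$.

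Fix $k$. Let $\mathcal E_t$ be the event that at most $k$ of the customers arriving in $(0,t]$ leave at time $t+R(t)$ or later. Write $R=R(t)$. If $t\ge R$, the conditional mean of the number of these customers given $A$ is
\[
\sum_{0<\Gamma_j\le t}\bF(R+t-\Gamma_j)\ge\la'\int_R^t\bF(R+r)\,\dd r\ge\alpha\log(t/R)-C .
\]
Apply \eqref{eq:ber-up} with $z$ so small that $\alpha'=(1-z)\alpha>1$. We get $\PP(\mathcal E_t\mid A)\le C\,(1\wedge R(t)/t)^{\alpha'}$. By stationarity of $R$,
\begin{equation}\label{eq:finite}
\E\int_0^\infty\frac{\one_{\mathcal E_t}}{R(t)}\,\dd t
\le C\,\E\int_0^\infty\Big(1\wedge\frac{R(0)}t\Big)^{\alpha'}\frac{\dd t}{R(0)}
=\frac{C\alpha'}{\alpha'-1}.
\end{equation}
No moment of $R(0)$ is needed here, because the last integral does not depend on $R(0)$.

Suppose that $N(s)\le k$, with $s$ large. For $t\in[s-R(s)/3,s]$ we have $\frac23R(s)\le R(t)\le\frac43R(s)$. Hence $t+R(t)>s$, and $\mathcal E_t$ occurs. This interval thus contributes at least $1/4$ to the integral on the left of \eqref{eq:finite}. Its left endpoint tends to infinity with $s$, since $R(s)\le R(0)+s$. The set $\{s:N(s)\le k\}$ is therefore almost surely bounded, for every $k$.

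\smallskip
\noindent{\it Step 2: A consequence of the failure of \eqref{eq:T}.}
We claim that if \eqref{eq:T} fails, then for each $\eta>0$,
\begin{equation}\label{eq:claim}
\limsup_{x\to\infty}\frac1x\int_x^\infty e^{-(1+\eta)(m(t)-m(x))}\,\dd t\ge\frac1\eta .
\end{equation}
Otherwise $\Phi(x)=\int_x^\infty e^{-(1+\eta)m}$ satisfies $\Phi(x)\le-\kappa x\Phi'(x)$ for large $x$, with some $0<\kappa<1/\eta$. For $a>1$ this gives
\[
ax\,e^{-(1+\eta)m(2ax)}\le\Phi(ax)\le a^{-1/\kappa}\Phi(x)\le\kappa\,a^{-1/\kappa}x\,e^{-(1+\eta)m(x)} .
\]
Thus $(1+\eta)(m(2ax)-m(x))\ge(1+1/\kappa)\log a-\log\kappa$. Since $1/\kappa>\eta$, this implies \eqref{eq:T}, with $2a$ in place of $a$, once $a$ is large.

\smallskip
\noindent{\it Step 3: Proof of (ii).}
We construct numbers $1=o_1<o_2<\cdots$ and set $\PP(O=o_n)=2^{-n}/o_n$, with the remaining mass at $0$. Then $\E O=1$.

Let $n\ge2$ and suppose that $o_1,\dots,o_{n-1}$ have been chosen. Let $\xi^{(n)}\le\xi$ be obtained from \eqref{eq:xi} by deleting the $O_i$ which exceed $o_{n-1}$. Its law does not depend on later choices. Its mean is $(1-2^{-n})/\la$, and its second moment is bounded uniformly in $\ep\le n$. We may therefore choose $b_n$ such that $\E[\xi^{(n)}\wedge b_n]\ge(1-2^{1-n})/\la$ for all $\ep\le n$. For these $\ep$ we have $\la_{b_n}\le\la(1+2^{2-n})$.

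Let $\eta_n=2^{3-n}$. Recall that $h=(1+o(1))\bF$ tends to $0$ at infinity. By \eqref{eq:claim}, we can choose $x_n>o_{n-1}$ such that $b_nh(x_n)\le1$, such that $(1+2^{2-n})h\le(1+\eta_n)\bF$ on $[x_n,\infty)$, and such that
\[
\int_{x_n}^\infty e^{-(1+\eta_n)(m(t)-m(x_n))}\,\dd t\ge2^{n-4}x_n .
\]
We set $o_n=nx_n$.

Now fix $\ep>0$ and take $k=0$ in \eqref{eq:Psi}. For $n\ge n_\ep=\max(2,\ep,1/\ep)$, we obtain $\Psi(\ep o_n)\ge\Psi(x_n)\ge c\,2^nx_n$. Hence
\[
\E\sigma=\E\Psi(\xi)\ge\PP(\Pi\ge1)\,\E\Psi(\ep O)\ge c\,\PP(\Pi\ge1)\sum_{n\ge n_\ep}\frac1n=\infty .
\]
By Lemma~\ref{lem:renewal}, $K=0$.
\end{proof}

\begin{remark}
Take the Pareto law $\bF(r)=a/(a+r)$. By Theorems~\ref{thm:main} and \ref{thm:divergence}, every stationary ergodic input gives $K=0$ if $\la a\le1$ and $K=\infty$ if $\la a>1$.

In the second case an exact formula holds. The process $\chi(u)=\tau_0(u)-u$ jumps precisely at the arrivals with $L_j\ge\chi(\Gamma_j)$, and it jumps from $0$. So \eqref{eq:balance} becomes an equality when $\chi(v)$ is added on the left, and
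\[
1=\la\,\E^0[D_0\bF(D_0)]=\la a\,\big(1-\E^0\bF(D_0)\big).
\]
Here $\E^0\bF(D_0)$ is the probability that a typical customer, placed in an empty system, starts an infinite busy period. It equals $1-1/(\la a)$, whatever the input.
\end{remark}

\section{Generalizations and Conclusions}\label{sec:conclusion}

\subsection{Extension to time-of-day effects}\label{sec:ext}

The model of \cite{LHTY} lets the arrival rate and the service law vary with time. We treat periodic variations of the rate and of the scale factor in the service tail.

\begin{hypothesis}\label{hyp:periodic}
The process $Z$ is measurable, stationary and weakly mixing. The function $\psi\ge0$ is bounded and measurable, with $\bar\psi=\E\psi(Z_0)>0$. Given $Z$, the arrivals are Poisson with intensity $\beta(s)\psi(Z_{s/\ep})$. A customer arriving at time $s$ independently receives a service time with tail $\bF_s$. For some $r_0>0$ and some tail function $\bF$ with $\bF(r_0)>0$, we have $\bF_s(r)=c_s\bF(r)$ for all $r\ge r_0$. The functions $\beta$ and $s\mapsto c_s$ are positive and continuous, and have a common period $P$.
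\end{hypothesis}

Let $N^\ep$ be this queue. Let $N^0$ be the homogenized queue, in which $\psi$ is replaced by $\bar\psi$. We define $K_*$ by \eqref{eq:Kstar}, with
\[
\la=\frac{\bar\psi}{P}\int_0^P\beta(s)c_s\,\dd s .
\]

\begin{theorem}\label{thm:cox}
Assume Hypothesis~\ref{hyp:periodic}, and suppose that $(\la r\bF(r)-1)\log r$ has a limit in $[-\infty,\infty]$ as $r\to\infty$. Fix $\ep>0$. Then for almost every environment $Z$, almost surely,
\[
\liminf_{t\to\infty}N^\ep(t)\le\liminf_{t\to\infty}N^0(t)=K_* .
\]
Equality holds in each of the following cases:
\begin{enumerate}
\item[(a)] $K_*=0$;
\item[(b)] $\liminf_{r\to\infty}\la r\bF(r)>1$;
\item[(c)] $\mathrm{Cov}(\psi(Z_0),\psi(Z_t))=O((\log t)^{-q})$ for every $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Step 1: Short service times do not matter.}
Given $Z$, the customers with service time less than $r_0$ are independent of the others. At any given time none of them is present with probability at least $e^{-Cr_0}$. These events are independent at times more than $r_0$ apart. If the queue formed by the other customers has a finite lower limit, choose a sequence of times, more than $r_0$ apart, at which this value is attained. By the Borel--Cantelli lemma, no short customer is present at infinitely many of these times. Deleting the short customers thus preserves the lower limit.

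\smallskip
\noindent{\it Step 2: Reduction to Hypothesis~\ref{hyp:input}.}
After this deletion, we double the intensity by adding customers with service time $0$. The arrival intensity becomes $w(s)\psi(Z_{s/\ep})$, with $w(s)=2\bF(r_0)\beta(s)c_s$. The service times become i.i.d., with tail $\bF(r\vee r_0)/(2\bF(r_0))\le1/2$ for $r>0$. Hypothesis~\ref{hyp:short} holds. The product of the mean rate and the tail is $\la\bF(r)$ for $r\ge r_0$, so the value of \eqref{eq:Kstar} is $K_*$.

Now replace $w(s)$ by $w(s+U)$, with $U$ independent and uniform on $[0,P)$. As $Z$ is stationary, this amounts to starting the queue at time $U$, which preserves the law of the lower limit. The new intensity is stationary, and it is ergodic by weak mixing. The same is then true of the Cox process \cite{DVJ}.

\smallskip
\noindent{\it Step 3: Conclusion.}
If the limit in the statement is less than $+\infty$, then Hypothesis~\ref{hyp:tail} holds and Theorem~\ref{thm:main} gives $K\le K_*$. If the limit is $+\infty$, then $K_*=\infty$. This proves the upper bound and case (a). Case (b) follows from Theorem~\ref{thm:divergence}.

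In case (c), let $I(r)=\int_0^rw(s+U)(\psi(Z_{s/\ep})-\bar\psi)\,\dd s$. For every $q$, we have $\E I(r)^2\le Ct^2(\log t)^{-4q}$ for $r\le t$ and large $t$. The function $I$ is Lipschitz with a deterministic constant. Using a grid of $\lceil(\log t)^q\rceil$ points, we get $\E\sup_{r\le t}|I(r)|\le Ct(\log t)^{-q}$. The periodic part of the mean contributes $O(1)$ to $t\delta(t)$, and the Poisson fluctuations contribute $O(\sqrt t)$ by Doob's inequality. Thus $\delta(t)=O((\log t)^{-q})$ for every $q$.

If the limit is less than $+\infty$, Proposition~\ref{prop:lower} gives $K\ge K_*$. If it is $+\infty$, then for every $\ga>0$ the service law stochastically dominates a law satisfying \eqref{eq:bertrand}. The same proposition then gives $K\ge\lceil\ga\rceil-1$ for all $\ga$, so $K=\infty$. Finally, $N^0$ is an instance of case (c), with $\psi$ constant.
\end{proof}

\subsection{Conclusion and Perspectives}

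For the models in Theorem~\ref{thm:cox}, homogenization never underestimates the lowest recurrent level, at any fixed $\ep$. It gives the right level when the correlations of $\psi(Z)$ decay faster than every power of $1/\log t$. This includes polynomially decaying correlations, and hence the usual long range dependent environments. Corollary~\ref{cor:onoff} and Theorem~\ref{thm:divergence} show how the approximation breaks down. Near the tail $1/(\la r)$, rare and very long quiet periods can drain the queue, and speeding up the environment does not remove their effect.

Two questions remain open. The exponent $\ga+2$ in Theorem~\ref{thm:main} is probably not optimal, and Theorem~\ref{thm:renewal} gives the exact condition only for renewal input. Also, while Theorem~\ref{thm:divergence} characterizes the service laws for which every stationary ergodic input makes the queue diverge, we have characterized those for which every input makes it empty infinitely often only under Hypotheses~\ref{hyp:tail} and \ref{hyp:short}. Remark~\ref{rem:lacunary} shows that the Poisson criterion is not the answer for general oscillating tails.

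\end{document}
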